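# LONGITUDINAL USE OF CONDITIONAL GROWTH CHARTS: EXACT DISTRIBUTION-FREE CENTILES AND THEIR OPTIMAL ACCURACY

Claude

*Autonomous unpublished manuscript*

Rules that pool a subject's successive conditional centiles all have their nominal false alarm rates only when those centiles are independent and uniform. We construct randomized centiles, reported as the visits occur, that have this property exactly for every population and any number $m$ of visits, on average over a reference sample of size $n$. We then determine the best mean squared accuracy of any such chart when a given working model is correct. If $m=o(\log n)$, the error per centile is asymptotic to $c_m n^{-2/(m+1)}$, with $c_m$ explicit. If $m/\log n\to\infty$, it tends to the error of pure noise. In that regime cumulative $z$-scores can still be tracked, with optimal normalized error asymptotic to $1/(2\log n)$, and a single chart is asymptotically efficient against gradual local shifts of the $z$-scores. The reason for the scale $\log n$ is that an exact chart carries at most $\log(n+1)$ nats about the subject. Approximate validity raises this limit only to about $2\log n$.

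**1. Introduction.** A conditional growth chart converts the current measurement of a subject into a centile among subjects with a similar history. Cole [5] obtained such centiles from a Gaussian autoregression on transformed measurements. Wei and He [26] replaced normality by a semiparametric quantile regression model that accommodates irregular ages and covariates. In their Section 7.3 they raised a problem that neither approach settles. A slow, sustained loss of growth may never produce an extreme conditional centile; see also Thompson [21]. Evidence must then be pooled over visits, for instance by flagging a run of centiles below the 25th.

Pooling depends on the joint law of the centiles. Under a correct model they are independent and uniform, so three given centiles all fall below the 25th with probability $1/64$. Under an incorrect model this probability can be as large as $1/4$, even if each centile is perfectly calibrated by itself. A chart is issued before its users choose their rules. We therefore ask for a chart under which *every* rule has its nominal false alarm rate in *every* population. Reporting random numbers achieves this, so the real question is how accurate such a chart can be.

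Several distribution-free methods bear on the question. Conformal predictive distributions [24] give an exactly uniform centile at one visit. Online conformal $p$-values are independent [23], but they require exchangeability over time, which growth data lack. Conformal methods for longitudinal data [4, 19] control the coverage of particular intervals or bands. Coverage conditional on the full history is not attainable in a useful form [3], although it is attainable relative to a finite-dimensional class of weights [8]. Ranks based on optimal transport [10] are jointly distribution-free, but they need the whole record before reporting anything.

The closest precedents are the nested order-statistic blocks of Wald [25] and Tukey [22], and the randomly localized conformal prediction of Hore and Barber [13]. With randomization inside the blocks, the former already give an exact chart when the sample is large enough to be cut at every visit. The latter is essentially the second step of our construction. To our knowledge, the optimal accuracy over two or more visits has not been determined.

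In this paper we determine it, including the leading constant, in all regimes of $m$ as $n\to\infty$, when a working model is correct. The lower bounds apply to all exact charts, even those designed with the true population in mind. Over a long follow-up, validity for all rules forces a typical single centile to be uninformative. It does not, asymptotically, cost any power against a gradual local slowdown.

Our construction applies Rosenblatt's transformation [16] conditionally on a sufficient statistic, an idea of O'Reilly and Quesenberry [14]. The analysis borrows soft covering [11, 12], sequential rate-distortion calculations [9, 20], a resampling argument [2] and collision tests of uniformity [15]. The exponent $1/(m+1)$ also occurs in upper bounds for adapted empirical measures [1].

Section 2 describes the chart and the information limit. Section 3 treats single centiles, and Section 4 treats gradual slowdown. Section 5 relaxes exactness. Section 6 discusses variants and limitations, and the proofs are in Section 7.

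**2. An exact chart.** Suppose that $n\ge1$ reference subjects, labelled $1,\dots,n$, and a new subject, labelled $0$, each have $m$ visits. Put $N=n+1$. The age, measurement and covariates of subject $i$ at visit $j$ form an element $Z_{ij}$ of a standard Borel space. The records $Z_i=(Z_{i1},\dots,Z_{im})$ are independent with a common law $P$, the *population*. Subjects are aligned by visit number, so their ages need not agree. A superscript $j$ denotes the first $j$ coordinates of a vector, and $\lambda^m$ is the uniform law on $(0,1)^m$. Logarithms are natural, and $I(\cdot\,;\cdot)$ is mutual information.

A *chart* is a Markov kernel $\Gamma(du\mid z_0;z_1,\dots,z_n)$ that produces reports $U=(U_1,\dots,U_m)\in(0,1)^m$. It must be *nonanticipating*: the law of $U^j$ depends on $z_0$ only through $z_0^j$. It may use the complete reference records. A chart is *exact* if $U\sim\lambda^m$ for every $P$. Probabilities are taken over the new subject, the reference sample and the randomization.

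Our charts start from a *blurring rule*. This is a sequence of Lebesgue densities $k_j(\cdot\mid z^j,v^{j-1})$ on $\mathbb R$, with distribution functions $K_j$. Write

$$
k^j(v^j\mid z)=\prod_{l\le j}k_l(v_l\mid z^l,v^{l-1}),\qquad k^0=1. \tag{2.1}
$$

At visit $j$, draw $V_j$ from $k_j(\cdot\mid Z_0^j,V^{j-1})$ and report

$$
U_j=\frac{\sum_{i=0}^n k^{j-1}(V^{j-1}\mid Z_i)\,K_j(V_j\mid Z_i^j,V^{j-1})}{\sum_{i=0}^n k^{j-1}(V^{j-1}\mid Z_i)}. \tag{2.2}
$$

Both sums include the new subject. In the simplest case $V_j$ is a residual plus noise, and $U_j$ is its smoothed rank among subjects with similar earlier residuals.

Suppose that $k_j$ is stochastically increasing in the current measurement and that $V_j$ is drawn by inverting $K_j$ at a uniform variable. The term $i=0$ then does not depend on that measurement, and the other terms are nondecreasing in it. Thus (2.2) defines centile curves that do not cross.

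Let $q^j=\int k^j(\cdot\mid z)P(dz)$ be the density of $V^j$. Define the information densities

$$
\iota_j=\log\frac{k^j(V^j\mid Z_0)}{q^j(V^j)},\qquad \iota_0=0,\qquad \iota=\iota_m .
$$

Let $U_j^*$ be the true conditional centile of $V_j$ given $V^{j-1}$, which could be computed if $P$ were known.

THEOREM 2.1. *For every blurring rule, the chart (2.2) is exact. For every population,*

$$
E\sum_{j=1}^m(U_j-U_j^*)^2\le\tfrac12E\log(1+e^{\iota}/N) \tag{2.3}
$$

*and*

$$
E(U_j-U_j^*)^2\le 9n^{-1}Ee^{\iota_{j-1}},\qquad j=1,\dots,m. \tag{2.4}
$$

THEOREM 2.2. *For every exact chart and every population, the law of $(Z_0,U)$ has a density at most $N$ with respect to $P\otimes\lambda^m$. In particular, $I(Z_0;U)\le\log N$.*

The two statements match. No exact chart has information density above $\log N$. Conversely, if $\iota\le\log(\varepsilon N)$, then $U^*$ is reproduced by an exact chart with total squared error at most $\varepsilon/2$, however large $m$ is.

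**3. Accuracy of single centiles.** Suppose that a working model, such as the global model of [26], has been fixed in advance or fitted to separate data. It assigns to visit $j$ of subject $i$ a centile $X_{ij}\in(0,1)$, which is a function of $Z_i^j$. Write $X_j=X_{0j}$. We call the model *correct* for $P$ if each $X_j$ is uniform and independent of $Z_0^{j-1}$. For such a population, define

$$
R(n,m)=\inf\frac1m\sum_{j=1}^mE(U_j-X_j)^2, \tag{3.1}
$$

where the infimum is over all exact charts. In limit statements, $m$, $P$ and the model may vary with $n$.

Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$, with $\omega_0=1$, and put

$$
c_m=\frac{m+1}{m(m+3)}\left(\frac{m+1}{6\,\omega_{m-1}}\right)^{2/(m+1)}.
$$

Then $c_1=1/6$, and $c_m\to1/(2\pi e)$ by Stirling's formula. We also need a distortion-rate function with prescribed output law (compare [17]):

$$
D(\rho)=\inf\{E(A-B)^2: A\text{ and }B\text{ are uniform on }(0,1),\ I(A;B)\le\rho\}.
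$$

Its value $D(0)=1/6$ is the error of a report that ignores the data.

THEOREM 3.1. *Suppose that the working model is correct.*

(i) *For all $n,m\ge1$, we have $R(n,m)\ge c_mN^{-2/(m+1)}$.*

(ii) *If $n\to\infty$ and $m=o(\log n)$, then $R(n,m)\sim c_mN^{-2/(m+1)}$.*

(iii) *If $n\to\infty$ and $(\log n)/m\to\rho\in[0,\infty)$, then $R(n,m)\to D(\rho)$.*

*The upper bounds are attained asymptotically by charts of the form (2.2).*

For fixed $m$, the optimal rule adds spherical Epanechnikov noise [7] to the first $m-1$ working centiles and almost none to the last. For a reference sample as large as the Finnish sample in [26], $n=1143$, part (i) gives the following lower bounds, rounded to one decimal.

| Number of visits | 1 | 2 | 3 | 6 | 12 |
|---|---|---|---|---|---|
| Root mean squared error, in centile points | 1.2 | 3.3 | 5.5 | 10.6 | 15.8 |

The same order of accuracy is available without a correct model.

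THEOREM 3.2. *Suppose that, for each $j$, the conditional distribution function $F_j(x\mid x^{j-1})$ of $X_j$ given $X^{j-1}$ is $\Lambda$-Lipschitz in all its arguments, in the maximum norm. Let $V_j=X_j+W_j$, where the $W_j$ are independent and uniform on $(-h,h)$ with $h=n^{-1/(m+1)}$. Then the chart (2.2) satisfies*

$$
E\{U_j-F_j(X_j\mid X^{j-1})\}^2\le(2\Lambda+3)^2n^{-2/(m+1)},\qquad j=1,\dots,m.
$$

On a common visit schedule, $X_j$ may simply be the measurement mapped increasingly into $(0,1)$. The target is then the true centile given all earlier measurements.

**4. Gradual slowdown.** When $m/\log n\to\infty$, Theorem 3.1 shows that the average error of single reports approaches that of noise. A gradual slowdown, however, shows itself in cumulative $z$-scores. Let $\Phi$ be the standard normal distribution function, and put

$$
\xi_j=\Phi^{-1}(X_j),\qquad \zeta_j=\Phi^{-1}(U_j),\qquad S_j=\sum_{l\le j}\xi_l,\qquad \hat S_j=\sum_{l\le j}\zeta_l .
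$$

Again taking the infimum over exact charts, define

$$
C(n,m)=\inf\frac1{m^2}\sum_{j=1}^mE(\hat S_j-S_j)^2. \tag{4.1}
$$

On this scale, pure noise has error $1+1/m$.

THEOREM 4.1. *Suppose that the working model is correct. If $n\to\infty$ and $m/\log n\to\infty$, then*

$$
C(n,m)\sim\frac1{2\log n}.
$$

There is no upper restriction on $m$. To first order, the error equals that of seeing the true cumulative score $m/(2\log n)$ visits late.

The optimal rule feeds back the part of the cumulative score that has not yet been reported. Take $0=p_0<p_1\le\dots\le p_m$ with increments at most 1, and put $\gamma_j=(1-p_j+p_{j-1})^{1/2}$. With independent standard normal variables $\varepsilon_j$, let

$$
V_j=\frac{\gamma_j(S_j-M_{j-1})}{p_{j-1}+1}+\Big(\frac{p_j}{p_{j-1}+1}\Big)^{1/2}\varepsilon_j,\qquad M_j=\sum_{l\le j}\gamma_lV_l. \tag{4.2}
$$

After a short initial period, $p_j$ is held near $m/(2\log n)$.

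To describe power, let $g$ be Riemann integrable on $[0,1]$ with $\|g\|^2=\int g^2>0$, and put $\mu_j=m^{-1/2}g(j/m)$. Under the alternative $H_g$, the scores $\xi_j$ of the new subject are independent $N(\mu_j,1)$, while the reference subjects still come from $P$. A negative $g$ is a slowdown that is asymptotically invisible at any one visit.

THEOREM 4.2. *Suppose that the working model is correct for $P$, and let $n,m\to\infty$ at arbitrary rates. There are exact charts, not depending on $g$, such that*

$$
m^{-1/2}\max_j|\hat S_j-S_j|\to0
$$

*in probability under $P$ and under every $H_g$. For $0<\alpha<1$, the rule that signals when $\sum_j\mu_j\zeta_j>|\mu|\,\Phi^{-1}(1-\alpha)$ has false alarm probability exactly $\alpha$ in every population. Its power under $H_g$ tends to $\Phi(\|g\|-\Phi^{-1}(1-\alpha))$, which is the limiting power of the Neyman–Pearson test based on $\xi$.*

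**5. Approximate validity.** One might suspect that the logarithmic limit is an artifact of exactness. Call a chart *$\delta$-valid* if, for every population, the law of $U$ is within total variation distance $\delta$ of $\lambda^m$. Equivalently, no rule exceeds its nominal false alarm probability by more than $\delta$. Let $R_\delta$ and $C_\delta$ be the infima (3.1) and (4.1) over $\delta$-valid charts.

THEOREM 5.1. *Let $n\ge2$ and $0<\delta<1$, and let $P$ be any population.*

(i) *For $0<\eta<1$, the output $U$ of a $\delta$-valid chart can be coupled with a nonanticipating output $U'$ such that*

$$
\Pr(U'\ne U)\le\delta+2\eta,\qquad I(Z_0;U')\le\log(12N^2/\eta^2).
$$

(ii) *Suppose that a blurring rule has values in $(0,1)^m$, that $V\sim\lambda^m$ under $P$, and that*

$$
\Pr\{\iota>2\log(\delta^3\lfloor n/2\rfloor/32)\}\le\delta^2/4 .
$$

*Then some $\delta$-valid chart reports $V$ with probability at least $1-\delta$ under $P$.*

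(iii) *Suppose that the working model is correct, $n\to\infty$, $\delta\to0$ and $\log(1/\delta)=o(\log n)$. If $(\log n)/m\to\rho<\infty$, then $R_\delta(n,m)\to D(2\rho)$. If $m/\log n\to\infty$ and $\delta\le(\log n)^{-2}$, then $C_\delta(n,m)\sim1/(4\log n)$.*

In these regimes, giving up exactness is worth as much as squaring the size of the reference sample.

**6. Further discussion.**

6.1. *Rules of bounded span.* The dependence on $m$ disappears if independence is required only within windows of $\ell$ visits. This is enough to calibrate each check for a run of $\ell$ low centiles, though not the probability that such a run ever occurs.

PROPOSITION 6.1. *For all $n\ge1$ and $m\ge\ell\ge1$, there is a chart under which any $\ell$ consecutive reports have law $\lambda^\ell$ in every population, and under which a correct working model gives $E(U_j-X_j)^2\le6N^{-2/(\ell+1)}$ for all $j$. Under a correct model, every chart with this validity property has average error at least $c_\ell N^{-2/(\ell+1)}$ in each window.*

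6.2. *Unequal follow-up.* Short records can be completed by blank visits that carry independent uniform working centiles. The reports actually issued are then an initial segment of an exactly uniform sequence. A sequential rule therefore signals with at most its nominal probability, whatever determines the length of follow-up, provided that all subjects come from the same population.

6.3. *Limitations.* As in conformal prediction, validity is an average over reference samples. The reports are randomized, and (7.3) below shows that every exact chart must be. Exactness and the bounds of Section 2 hold in every population, but the sharp constants and the efficiency statement are proved only under a correct working model. The rate $1/\log n$ is slow, and we have not studied the charts on clinical data.

**7. Technical proofs.** We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, KL for relative entropy and $\mathcal W$ for the quadratic Wasserstein distance. On the line, the monotone coupling attains $\mathcal W$.

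7.1. *Proofs of Theorems 2.1 and 2.2.* We often use the following relabelling. Suppose that a procedure treats the reference subjects symmetrically. By exchangeability, we may condition on all $N$ records and let the new subject be subject $J$, where $J$ is uniform on $\{0,\dots,n\}$. This does not change the joint law of the new record, the output and the unordered collection of records.

PROOF OF THEOREM 2.1. After relabelling, $V$ has conditional density

$$
\hat q=N^{-1}\sum_{i=0}^nk^m(\cdot\mid Z_i).
$$

Formula (2.2) is the conditional distribution function of the $j$th coordinate under $\hat q$, evaluated at $V_j$. This distribution function is continuous. Hence $U_j$ is uniform given the records and $V^{j-1}$, and these determine $U^{j-1}$. Exactness follows.

The difference $|U_j-U_j^*|$ is at most the total variation distance between the $j$th conditional laws of $\hat q$ and $q^m$. Pinsker's inequality and the chain rule bound the left side of (2.3) by $\frac12E\,\mathrm{KL}(\hat q\|q^m)$. Return to the original labels, in which the reference sample is independent of $(Z_0,V)$. Jensen's inequality, applied to the reference sample, gives

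$$
E\,\mathrm{KL}(\hat q\|q^m)=E\log\frac{\hat q(V)}{q^m(V)}\le E\log\frac{e^\iota+n}{N}\le E\log(1+e^\iota/N). \tag{7.1}
$$

This proves (2.3).

For (2.4), put

$$
a_i=\frac{k^{j-1}(V^{j-1}\mid Z_i)}{q^{j-1}(V^{j-1})},\qquad b_i=K_j(V_j\mid Z_i^j,V^{j-1})-U_j^*,\qquad \Delta=U_j-U_j^*.
$$

Given $(Z_0,V)$, the pairs $(a_i,b_i)$, $i\ge1$, are independent, and $a_i-1$ and $a_ib_i$ have mean zero. Unconditionally, $Ea_1^2=Ea_0=Ee^{\iota_{j-1}}$. From (2.2),

$$
n\Delta=\sum_{i\ge1}a_ib_i-\Delta\sum_{i\ge1}(a_i-1)+a_0(b_0-\Delta).
$$

Since $|\Delta|$, $|b_i|$ and $|b_0-\Delta|$ are at most 1,

$$
|\Delta|\le\Big|\frac1n\sum_{i\ge1}a_ib_i\Big|+\Big|\frac1n\sum_{i\ge1}(a_i-1)\Big|+\min(1,a_0/n).
$$

Each term has second moment at most $Ee^{\iota_{j-1}}/n$, which gives (2.4). □

We also need (2.3) on the scale of $z$-scores. Talagrand's inequality [18] states that $\mathcal W^2(\nu,N(0,1))\le2\,\mathrm{KL}(\nu\|N(0,1))$ for every law $\nu$ on $\mathbb R$. The map $V_j\mapsto\zeta_j$ is the monotone transport of the $j$th conditional law of $\hat q$ to $N(0,1)$. Therefore, if $q^m$ is standard normal, the chain rule and (7.1) give

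$$
E\sum_j(\zeta_j-V_j)^2\le2E\log(1+e^\iota/N). \tag{7.2}
$$

PROOF OF THEOREM 2.2. Average the chart over permutations of the reference subjects. This preserves exactness, nonanticipation and the law of $(Z_0,U)$. Fix records $z_0,\dots,z_n$ and a Borel set $B$, and apply exactness to the population with mass $t_i$ at $z_i$. By homogeneity we obtain the polynomial identity

$$
\sum_{i_0,\dots,i_n}t_{i_0}\cdots t_{i_n}\Gamma(B\mid z_{i_0};z_{i_1},\dots,z_{i_n})=\lambda^m(B)\Big(\sum_it_i\Big)^N .
$$

Comparing the coefficients of $t_0t_1\cdots t_n$ yields

$$
\frac1N\sum_{i=0}^n\Gamma(\cdot\mid z_i;z_{-i})=\lambda^m, \tag{7.3}
$$

where $z_{-i}$ lists the other records. Hence $\Gamma\le N\lambda^m$. Integrating over the reference sample proves the theorem. □

7.2. *Proofs of Theorems 3.1 and 3.2.* We begin with three calculations.

First, if a law $\nu$ on $[0,1]$ has distribution function $F$, then

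$$
\mathcal W^2(\nu,\lambda^1)=\int_0^1(F^{-1}(s)-s)^2ds=\int_0^1(F(t)-t)^2dt. \tag{7.4}
$$

Indeed, both integrals equal $2\iint|s-t|\,|1\{s\le F(t)\}-1\{s\le t\}|\,ds\,dt$. Suppose that $\nu$ puts weights $w_i$ on independent uniform points, independent of the weights. Since $\int_0^1t(1-t)dt=1/6$,

$$
E\mathcal W^2(\nu,\lambda^1)=\tfrac16E\sum_iw_i^2. \tag{7.5}
$$

Second, let $V=X+W$, where $W$ is independent of the records and has a density. Its successive conditional densities define a blurring rule. If $W^l$ has density $\kappa_l$, then

$$
Ee^{\iota_l}=\int_{q^l>0}\frac{E\kappa_l(v-X^l)^2}{q^l(v)}\,dv\le(\sup\kappa_l)\operatorname{vol}\{q^l>0\}. \tag{7.6}
$$

Moreover, $Ee^{\iota_l}$ is nondecreasing in $l$, by Jensen's inequality.

Third, put $d=m-1$ and

$$
h=\Big(\frac{m+1}{6\omega_dN}\Big)^{1/(m+1)},\qquad \sigma^2=\frac{h^2}{m+3},\qquad \kappa(w)=3N(h^2-|w|^2)_+,\quad w\in\mathbb R^d.
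$$

For $d=0$, integration means evaluation at the single point. Polar integration shows that $\kappa$ is a density and that $\int\kappa^2=12N\sigma^2$. Each coordinate has variance $\sigma^2$ and fourth moment at most $3\sigma^4$. For each $w$, the number $\kappa(w)$ minimizes $(|w|^2-h^2)x+x^2/(6N)$ over $x\ge0$. Thus every density $f$ on $\mathbb R^d$ satisfies

$$
\int|w|^2f+\frac1{6N}\int f^2\ge(m+1)\sigma^2=m\,c_mN^{-2/(m+1)}, \tag{7.7}
$$

with equality for $f=\kappa$.

PROOF OF THEOREM 3.1(i). Symmetrize the chart. For $u\in(0,1)^d$, let $Nw_i(u)$ be the density of the first $d$ reports under $\Gamma(\cdot\mid Z_i;Z_{-i})$. We take a jointly measurable version that depends only on $(u,Z_i^d,Z_{-i})$. By (7.3), $\sum_iw_i(u)=1$ for almost every $u$.

After relabelling, condition on the records and on $U^d=u$. Then $J$ has probabilities $w_i(u)$, and $U_m$ is uniform by (7.3). With $\psi_i(t)=1\{X_{im}\le t\}-t$, identity (7.4) gives

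$$
E(U_m-X_m)^2\ge\iint E\Big(\sum_iw_i(u)\psi_i(t)\Big)^2dt\,du.
$$

The weights may depend on the last visits of other subjects, so (7.5) does not apply directly. Put

$$
\bar w_i(u)=E\{w_i(u)\mid Z_i^d\}=\bar f(u\mid Z_i^d)/N,
$$

where $\bar f(\cdot\mid Z_0^d)$ is the conditional density of $U^d$ given $Z_0^d$. Set $T=\sum_iw_i\psi_i$ and $\bar T=\sum_i\bar w_i\psi_i$.

The variable $\psi_i$ has mean zero and is independent of $(Z_i^d,Z_{-i})$. Hence $E(w_i\bar w_l\psi_i\psi_l)=0$ for $l\ne i$, and

$$
E(T\bar T)=t(1-t)\sum_iE\bar w_i^2=E\bar T^2.
$$

It follows that $ET^2\ge E\bar T^2$, and therefore

$$
\sum_{j=1}^mE(U_j-X_j)^2\ge E\Big\{\int|u-X^d|^2\bar f(u\mid Z_0^d)\,du+\frac1{6N}\int\bar f(u\mid Z_0^d)^2du\Big\}.
$$

Now apply (7.7). □

PROOF OF THEOREM 3.1(ii). By passing to subsequences, it suffices to treat constant $m$ and $m\to\infty$. In both cases $\sigma\to0$ and $1/N=o(\sigma)$.

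Let $V=X+W$, where $W^d/(1+\eta)$ has density $\kappa$ and $W_m$ is independent and uniform on $(-1/N,1/N)$. Take $\eta=0$ if $m$ is constant, and fix $\eta\in(0,1)$ otherwise.

We first compare $U_j^*$ with $V_j$. Given $V^{j-1}$, let $W_j'$ be drawn from the conditional law of $W_j$, independently of everything else. This law is symmetric, and $X_j$ is uniform and independent of $(V^{j-1},W_j,W_j')$. If $[x]$ denotes the point of $[0,1]$ nearest to $x$, then

$$
U_j^*-V_j=E\{[V_j-W_j']-(V_j-W_j')\mid V^j\}.
$$

For a constant $a$, we have $E\operatorname{dist}(X_j+a,[0,1])^2\le|a|^3$. Thus, uniformly in $j$,

$$
E(U_j^*-V_j)^2\le E|W_j-W_j'|^3=O(\sigma^3). \tag{7.8}
$$

*Constant $m$.* For $j\le d$, inequalities (2.4) and (7.6) give

$$
E(U_j-U_j^*)^2=O(N^{-1}h^{-(d-1)})=O(h^3).
$$

Together with (7.8), this gives $E(U_j-X_j)^2\sim\sigma^2$.

For the last visit, relabel and condition on the records and on $V^d=v$. The weights are $w_i=\kappa_{(i)}/\sum_l\kappa_{(l)}$, where $\kappa_{(i)}=\kappa(v-X_i^d)$. The report $U_m$ is the monotone transport of $V_m$ to $\lambda^1$. The conditional law of $V_m$ is within $\mathcal W$-distance $1/N$ of the law with weights $w_i$ at the points $X_{im}$. By (7.5),

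$$
\|U_m-X_m\|_2\le\Big(\frac16E\sum_iw_i^2\Big)^{1/2}+\frac2N,\qquad
E\sum_iw_i^2=\frac1N\int E\,\frac{\sum_i\kappa_{(i)}^2}{\sum_i\kappa_{(i)}}\,dv,
$$

where $0/0=0$.

The last ratio is at most $\kappa(0)=\frac{m+3}4\int\kappa^2$ and vanishes outside $[-h,1+h]^d$. For $v\in[h,1-h]^d$ its law does not depend on $v$. Since $Nh^d\to\infty$, Chebyshev's inequality shows that there it equals $(1+o_p(1))\int\kappa^2$. Bounded convergence now gives $E(U_m-X_m)^2\le(2+o(1))\sigma^2$. The total error is at most $(m+1+o(1))\sigma^2$, as required.

*Growing $m$.* The density of $W^d$ is at most $3Nh^2(1+\eta)^{-d}$. The support of $V^d$ lies within distance $H=(1+\eta)h$ of the unit cube. For any $t>0$, its volume is at most

$$
\int\exp\{tH^2-t\operatorname{dist}(v,[0,1]^d)^2\}\,dv=e^{tH^2}(1+\sqrt{\pi/t})^d.
$$

With $t=\sigma^{-4/3}$, this is $\exp\{O(d\sigma^{2/3})\}=e^{o(d)}$. By (2.4), (7.6) and the monotonicity of $Ee^{\iota_l}$,

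$$
\max_jE(U_j-U_j^*)^2\le54(m+3)\sigma^2(1+\eta)^{-d}e^{o(d)}=o(\sigma^2).
$$

Hence $R(n,m)\le\{(1+\eta)^2+o(1)\}\sigma^2$. Since $\sigma^2\sim c_mN^{-2/(m+1)}$, letting $\eta\downarrow0$ completes the proof. □

PROOF OF THEOREM 3.1(iii). The function $D$ is nonincreasing and convex. It is therefore continuous on $(0,\infty)$, and it is continuous at 0 by Pinsker's inequality. Independence of the $X_j$ gives $\sum_jI(X_j;U_j)\le I(Z_0;U)$. Thus any output with uniform coordinates satisfies

$$
\frac1m\sum_jE(U_j-X_j)^2\ge D\{I(Z_0;U)/m\}. \tag{7.9}
$$

Theorem 2.2 gives the lower bound. For $\rho=0$, independent noise attains it.

For $\rho>0$, choose a coupling with information strictly below $\rho$ and error arbitrarily close to $D(\rho)$. We may assume that its density is bounded above and away from zero. To arrange this, average it over the squares of a fine grid and mix in a little of $\lambda^2$. Neither operation increases the information.

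Use this coupling independently at each visit to generate $V_j$ from $X_j$. Then $V\sim\lambda^m$ and $U^*=V$. Also, $\iota$ is a sum of $m$ bounded, independent, identically distributed variables with mean below $\rho$. Consequently,

$$
E\log(1+e^\iota/N)\le\log2+E(\iota-\log N)_+=o(m),
$$

and (2.3) gives the upper bound. □

PROOF OF THEOREM 3.2. Here $h=n^{-1/(m+1)}$, and the claim is trivial if $h>1/2$. The variable $U_j^*$ is an average of values $F_j(V_j-w\mid x^{j-1})$ with $|w|\le h$ and $|x_l-V_l|\le h$ for $l<j$. Therefore

$$
|U_j^*-F_j(X_j\mid X^{j-1})|\le2\Lambda h.
$$

By (7.6), $Ee^{\iota_{j-1}}\le\{1+1/(2h)\}^{m-1}\le h^{-(m-1)}=nh^2$. Hence $\|U_j-U_j^*\|_2\le3h$ by (2.4). □

7.3. *Proofs of Theorems 4.1 and 4.2.* The working model is correct throughout this subsection. The first lemma adapts the sequential rate-distortion argument of [9, 20], with a shift that makes it uniform in $m$.

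LEMMA 7.1. *Let $U$ be nonanticipating with $I(Z_0;U)\le A$, and let $G_j$ be any function of $U^j$. If $A\to\infty$ and $A/m\to0$, then*

$$
\frac1{m^2}\sum_jE(G_j-S_j)^2\ge\frac{1-o(1)}{2A}.
$$

PROOF. Let $\mathsf h$ denote differential entropy, and put $\pi_0=0$ and $\pi_j=(2\pi e)^{-1}e^{2\mathsf h(S_j\mid U^j)}$. These entropies are finite because $A$ is finite. The maximum entropy property of the normal law gives $\pi_j\le E(G_j-S_j)^2$ and $\pi_m\le m$.

The entropy power inequality [6] states that $e^{2\mathsf h(Y+Y')}\ge e^{2\mathsf h(Y)}+e^{2\mathsf h(Y')}$ for independent $Y$ and $Y'$. By nonanticipation, $\xi_j$ is standard normal and independent of $(S_{j-1},U^{j-1})$. Apply the inequality given $U^{j-1}$, and average using the convexity of $x\mapsto\log(e^{2x}+2\pi e)$. This gives

$$
2I(S_j;U_j\mid U^{j-1})\ge\log\frac{\pi_{j-1}+1}{\pi_j}.
$$

The left side is nonnegative, so the inequality remains true when any $a>0$ is added to both numerator and denominator. Sum over $j$, and put $\bar D=m^{-1}\sum_jE(G_j-S_j)^2$. The chain rule and convexity give

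$$
2A\ge\sum_{j=1}^m\log\Big(1+\frac1{\pi_j+a}\Big)-\log\frac{\pi_m+1+a}{1+a}\ge m\log\Big(1+\frac1{\bar D+a}\Big)-\log\Big(1+\frac ma\Big).
$$

Take $a=m/A^2$ and solve for $\bar D$. □

LEMMA 7.2. *Let $0<\eta<1/2$ and $p\ge1/\eta$, and put $A=m/(2p)+1/(2\eta^2)$. For a suitable sequence $p_j$, the rule (4.2) has standard normal output $V$, and*

$$
\max_jE\Big(S_j-\sum_{l\le j}V_l\Big)^2\le(1+3\eta)p,\qquad Ee^{t\iota}\le e^{t(1+t)A}\quad(0<t\le1).
$$

PROOF. Put $a=\lceil\eta p\rceil\le2\eta p$ and

$$
p_j=\min\{j,\ a+\eta(j-a),\ p\}.
$$

We show by induction that $V^j$ is standard normal and that $S_j-M_j$ is independent of $V^j$, with variance $p_j$. If this holds at $j-1$, then $S_j-M_{j-1}$ is independent of $V^{j-1}$ and has variance $p_{j-1}+1$. By (4.2), $V_j$ is independent of $V^{j-1}$, has variance 1, and has covariance $\gamma_j$ with $S_j-M_{j-1}$. All the variables are jointly normal, so the assertion at $j$ follows.

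The increments $1-\gamma_j^2$ equal 1 for $j\le a$, are at most $\eta$ afterwards, and sum to at most $p$. Hence

$$
E\Big(S_j-\sum_{l\le j}V_l\Big)^2=p_j+\sum_{l\le j}(1-\gamma_l)^2\le p+\sum_l(1-\gamma_l^2)^2\le p+a+\eta p.
$$

This is the first bound.

Next, $\gamma_j=0$ for $j\le a$. At most $p/\eta$ later indices have $p_j<p$, and each of them has $p_j\ge\eta p$. Thus

$$
E\iota=\frac12\sum_j\log\frac{p_{j-1}+1}{p_j}\le\frac12\sum_j\frac{\gamma_j^2}{p_j}\le A.
$$

Let $\rho_l$ be the canonical correlations between $\xi$ and $V$. In canonical coordinates,

$$
\iota=-\frac12\sum_l\log(1-\rho_l^2)+\frac12\sum_l\rho_l(Y_l^2-Y_l'^2),
$$

where the $Y_l$ and $Y_l'$ are independent standard normal variables. Since $1-t^2x\ge(1-x)^{t^2}$ on $[0,1]$,

$$
Ee^{t(\iota-E\iota)}=\prod_l(1-t^2\rho_l^2)^{-1/2}\le e^{t^2E\iota}.
$$

This gives the second bound. □

Suppose that $A\le(1-\eta)\log N$ in Lemma 7.2. The inequality $\log(1+x)\le x^\eta/\eta$ bounds the right side of (7.2) by $2\eta^{-1}N^{-\eta^3}$. By the Cauchy–Schwarz inequality, the chart (2.2) then satisfies

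$$
m^{-1/2}\max_j\|\hat S_j-S_j\|_2\le\{(1+3\eta)p/m\}^{1/2}+\{2\eta^{-1}N^{-\eta^3}\}^{1/2}. \tag{7.10}
$$

PROOF OF THEOREM 4.1. The lower bound follows from Theorem 2.2 and Lemma 7.1. For the upper bound, fix $\eta$ and take $p=m/\{2(1-2\eta)\log N\}$. The conditions for (7.10) eventually hold, so

$$
\limsup\,(2\log N)\,C(n,m)\le\frac{1+3\eta}{1-2\eta}.
$$

Let $\eta\downarrow0$. □

PROOF OF THEOREM 4.2. Take $\eta=1/4$ and $p=\max(m/\log N,\sqrt m)$. Then (7.10) eventually applies, and its right side tends to zero. Under $P$, both $S$ and $\hat S$ are standard normal random walks, the latter by exactness. Their normalized and linearly interpolated difference is therefore tight in $C[0,1]$. It tends to zero pointwise in probability, and hence uniformly.

If $g$ is a step function, (7.10) also gives $\sum_j\mu_j(\zeta_j-\xi_j)\to0$ in $L^2$. This extends to Riemann integrable $g$ by approximation, because $\|\sum_jb_j(\zeta_j-\xi_j)\|_2\le2|b|$ for every vector $b$.

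The chart uses the records only through their scores. The likelihood ratio of $H_g$ has second moment $e^{|\mu|^2}$, which is bounded. Both convergences in probability therefore persist under $H_g$. There, $\sum_j\mu_j\xi_j/|\mu|$ is $N(|\mu|,1)$ and $|\mu|\to\|g\|$, which gives the limiting power. The level follows from exactness. □

7.4. *Proof of Theorem 5.1.*

*Part* (i). Average the chart over a reference sample from $P$. Let $f_j(u^j\mid z^j)$ be a jointly measurable density of the absolutely continuous part of the law of $U^j$ given $Z_0=z$. Set it equal to $\infty$ on a null set that carries the singular part. Under $\lambda^m$, the sequence $f_j$ is a nonnegative supermartingale starting at 1. With $L=2N^2/\eta^2$, the maximal inequality gives

$$
\lambda^m(B_z)\le1/L,\qquad\text{where } B_z=\{u:\max_jf_j(u^j\mid z^j)>L\}.
$$

Draw $M=\lceil N^2/\eta\rceil$ independent records from $P$, and consider the population that is uniform on them. The union of their sets $B_z$ has measure at most $M/L\le\eta$. In that population, $\delta$-validity gives $\Pr(U\in B_{Z_0})\le\delta+\eta$. The $N$ sampled indices are distinct with probability at least $1-\eta/2$. On that event, after averaging over the $M$ draws, the sampled records are independent with law $P$. Hence $\Pr(U\in B_{Z_0})\le\delta+2\eta$ under $P$.

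Let $\tau$ be the first $j$ with $f_j(U^j\mid Z_0^j)>L$, with $\tau=\infty$ if there is none. Define $U_j'=U_j$ for $j<\tau$, and use fresh uniform variables from $\tau$ onwards. Then $U'$ is nonanticipating and $\Pr(U'\ne U)\le\delta+2\eta$.

It remains to bound the information. Fix $Z_0=z$. The law of $U^j$ restricted to $\{\tau>j\}$ has density $\bar f_j=f_j1\{\tau>j\}\le L$, with $\bar f_0=1$. The law of $U^{j-1}$ restricted to $\{\tau=j\}$ has density

$$
r_j=\bar f_{j-1}-\int\bar f_j\,du_j\ge0.
$$

Thus $U'$ has density $f'=\bar f_m+\sum_jr_j$. By telescoping, the integral of $\sum_{l\ge j}r_l$ over $u_j,\dots,u_m$ is at most $\bar f_{j-1}\le L$. Therefore

$$
\int\Big(\sum_jr_j\Big)^2\le2L\sum_j\int r_j\le2L,\qquad \int f'^2\le6L.
$$

Jensen's inequality gives $I(Z_0;U')\le E\log f'(U'\mid Z_0)\le\log(6L)$.

*Part* (ii). Put $n'=\lfloor n/2\rfloor$, $b=\delta^3/32$ and $L=(bn')^2$. Truncate the rule to $\tilde k=k^m1\{k^m\le L\}$. Let $\tilde q_1$ and $\tilde q_2$ be the averages of $\tilde k(\cdot\mid Z_i)$ over two disjoint groups of $n'$ reference subjects. Using the inner product of $L^2(\lambda^m)$, define

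$$
T=\langle\tilde q_1-1,\tilde q_2-1\rangle.
$$

Report $V$ if $T\le\delta^2/2$, and report independent uniform variables otherwise.

Consider an arbitrary population, and put $\tilde q=E\tilde k(\cdot\mid Z_1)$ and $\Delta=\|\tilde q-1\|$. The mass lost by truncation is $1-\int\tilde q\le\Delta$. The law of $V$ is therefore within total variation distance $\Delta$ of $\lambda^m$.

Let $\Sigma$ be the covariance operator of $\tilde k(\cdot\mid Z_1)$, and put $H=\langle\tilde k(\cdot\mid Z_1),\tilde k(\cdot\mid Z_2)\rangle$. Since $0\le H\le L$,

$$
\operatorname{tr}\Sigma^2\le EH^2\le L\|\tilde q\|^2\le L(1+\Delta)^2.
$$

We have $ET=\Delta^2$ and

$$
\operatorname{Var}T=\frac{2\langle\tilde q-1,\Sigma(\tilde q-1)\rangle}{n'}+\frac{\operatorname{tr}\Sigma^2}{n'^2}\le2b(1+\Delta)\Delta^2+b^2(1+\Delta)^2.
$$

If $\Delta>\delta$, Chebyshev's inequality gives

$$
\Pr(T\le\delta^2/2)\le16b/\delta^2+16b^2/\delta^4\le\delta.
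$$

Since $T$ is independent of $V$, the distance of the output law from $\lambda^m$ is at most $\Pr(T\le\delta^2/2)\min(\Delta,1)$. This is at most $\delta$ whatever the value of $\Delta$, so the chart is $\delta$-valid.

Under $P$ we have $\tilde q\le1$, and so $\Delta^2\le\int(1-\tilde q)=\Pr(\iota>\log L)\le\delta^2/4$. Chebyshev's inequality now gives

$$
\Pr(T>\delta^2/2)\le16b/\delta^2+64b^2/\delta^4\le\delta.
$$

*Part* (iii). The threshold in (ii) is $(2-o(1))\log N$.

For the upper bound on $R_\delta$ with $\rho>0$, use the rule from the proof of Theorem 3.1(iii), with information per visit strictly below $2\rho$. Hoeffding's inequality makes the probability in (ii) polynomially small in $n$, and hence eventually below $\delta^2/4$. The fallback adds at most $\delta$ to the error. For $\rho=0$, use independent noise.

For the upper bound on $C_\delta$, apply $\Phi$ to each coordinate of the rule in Lemma 7.2, with $p=m/\{4(1-2\eta)\log N\}$. The moment bound with $t=\eta$ shows that the probability in (ii) is at most $N^{-2\eta^3+o(1)}$. The decision to fall back is independent of $Z_0$. The error is therefore at most $(1+3\eta)p/m+2\delta$, and we let $\eta\downarrow0$.

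For the lower bounds, apply (i) with $\eta=(\log N)^{-2}$. This gives $I(Z_0;U')\le(2+o(1))\log N$. The law of $U'$ is within $2\delta+2\eta$ of $\lambda^m$. A maximal coupling that uses only $U'$ and fresh randomness makes it exactly uniform without increasing the information. Since the loss in (3.1) is bounded, (7.9) yields $\liminf R_\delta\ge D(2\rho)$.

Finally, put $\beta=(\log N)^{1/4}$, and let $G_j$ be $\sum_{l\le j}\Phi^{-1}(U_l')$ truncated to $[-\beta\sqrt m,\beta\sqrt m]$. Let $\mathcal C$ be the error (4.1) of the original chart. Comparing $G_j$ with the truncation of $S_j$, we obtain

$$
\Big\{\frac1{m^2}\sum_jE(G_j-S_j)^2\Big\}^{1/2}\le\{\mathcal C+4\beta^2(\delta+2\eta)\}^{1/2}+e^{-\beta^2/4}.
$$

Both $\beta^2(\delta+2\eta)$ and $e^{-\beta^2/2}$ are $o(1/\log N)$. Lemma 7.1 gives $\mathcal C\ge(1-o(1))/(4\log N)$. □

7.5. *Proof of Proposition 6.1.* Divide $(0,1)$ into $b=\lfloor N^{1/(\ell+1)}\rfloor$ equal intervals. Let $A_j$ list the intervals that contain the preceding $\min(j-1,\ell-1)$ reports. Condition on the records, let $J$ be uniform on $\{0,\dots,n\}$, and define the reports recursively as follows.

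Put $w_i=\Pr(J=i\mid A_j,\text{records})$. With a fresh uniform variable $\theta_j$, form

$$
Q_j=\sum_iw_i\big(1\{X_{ij}<X_{Jj}\}+\theta_j1\{X_{ij}=X_{Jj}\}\big).
$$

Draw $U_j$ uniformly from the interval that contains $Q_j$. The chart is this procedure run with $J=0$.

The variable $Q_j$ is uniform and independent of $A_j$. By induction, any $\ell$ consecutive interval labels are independent and uniform, and hence so are the corresponding reports. The weights depend only on $A_j$ and the scores from earlier visits, and $w_i\le b^{\ell-1}/N$. Under a correct model, (7.5) gives

$$
\|U_j-X_j\|_2\le\frac1b+\Big(\frac{b^{\ell-1}}{6N}\Big)^{1/2}\le(2+6^{-1/2})N^{-1/(\ell+1)}.
$$

This proves the upper bound.

For the lower bound, fix a window. Merge all earlier visits into its first visit and all later visits into its last. The reports in the window then form an exact chart with $\ell$ visits, and Theorem 3.1(i) applies. □
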